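\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{{\it Remark}}[section]
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pc}{\preccurlyeq}
\begin{document}
\title{Order Determination of Gaussian Dynamic Factor Models\\ with Long Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ series follow the model $R_t=\sum_{j=0}^q\Lambda_jf_{t-j}+e_t$ with $k$ factors. How many periods $T$ are needed to determine $k$ and $q$ exactly? We take the factors and the noise to be Gaussian and white, the noise variance known, and the loadings independent $N(0,1/(q+1))$. We let $q\to\infty$ with $n$ and $k$ fixed. Counting parameters suggests $T\asymp q$, while reading off the last nonzero autocovariance requires $T\gg q^2$. We prove that the answer is $T=q^{1+\Theta(k/n)}$. More precisely, there are absolute constants $c,C>0$ with the following properties. If $T\le q^{1+ck/n}$, no test distinguishes lag $q$ from lag $q+1$. If $0<\delta\le1$, $T\ge q^{1+\delta}$ and $n\ge Ck/\delta$, a polynomial-time estimator finds both orders with probability tending to one. The estimator also works for deterministic loadings that satisfy explicit regularity inequalities.
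\end{abstract}

\section{Introduction}
We observe the $n$-dimensional series
\begin{equation}\label{model}
R_t=\sum_{j=0}^q\Lambda_jf_{t-j}+e_t,\qquad \Lambda_j=\frac{G_j}{\sqrt{q+1}},\qquad t=1,\dots,T,
\end{equation}
where the vectors $f_t\sim N(0,I_k)$ and $e_t\sim N(0,\sigma^2I_n)$ are all independent. Let $\rP_q$ be the law of the data when the $n\times k$ matrices $G_j$ have independent standard Gaussian entries. With this scaling, the common component of each series has variance close to one.

Bai, Wang, Xue and Harding (2015) proposed to separate $k$ from $q$ by counting outlying eigenvalues of symmetrized sample autocovariance matrices. Their lag is fixed, $n/T$ has a positive limit, and their first count requires $k(q+1)<n$. Other procedures for the dynamic structure, such as those of Bai and Ng (2007), Hallin and Li\v{s}ka (2007) and Ha (2026), also draw their power from a growing cross-section. This leaves open how long a lag can be determined from a panel of a given size.

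We study that question when the large dimension is the number $k(q+1)$ of static factors. There are $O(q)$ unknown parameters. On the other hand, the last nonzero autocovariance $\Lambda_q\Lambda_0'$ has size $1/q$, so it emerges from the sampling error only when $T\gg q^2$. The true exponent is governed by the number of series per factor.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds as $q\to\infty$, for all fixed $1\le k\le n$ and $\sigma>0$.
\begin{description}
\item[(a)] For each $\delta\in(0,1]$ there is a randomized estimator $(\hat k,\hat q)$, computed from the data, $\sigma$ and $\delta$ in time polynomial in $T$, such that
\[
\rP_q(\hat k=k,\ \hat q=q)\to1\qquad\text{if } n\ge Ck/\delta\text{ and }T\ge q^{1+\delta}.
\]
\item[(b)] If $T\le q^{1+ck/n}$, the total variation distance between $\rP_q$ and $\rP_{q+1}$ tends to zero.
\end{description}
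\end{theorem}

Thus, with $q^{1+\delta}$ periods, a number of series of order $k/\delta$ is necessary and sufficient. No fixed number of series determines the lag from $q\log^Aq$ periods, however large $A$ is and however small the fixed noise level.

\begin{remark}
When $n<Ck$, the sample size $T\ge q^3$ is enough. Among the lags $h\le T^{1/3}$, take the last one at which the sample autocovariance has singular values above $T^{-2/5}$, and count them. Hence the critical exponent is $1+\Theta(k/n)$ over the whole range $k\le n$.
\end{remark}

The obstacle is a symmetry. Multiplying the loading filter by an all-pass filter does not change the law of the data. This symmetry is broken only at the two ends of the lag window. For (b), we remove an end coefficient by an infinitesimal all-pass filter. This causes leakage out of the window, which we reduce by a longer filter, and so on. Each of about $\log q$ scales removes a fraction of order $k/n$ of the leaked energy. For (a), we first show that no filter can do essentially better. We then undo the unknown filter in a bounded number of rounds, from long scales to short ones.

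In signal processing, (\ref{model}) is the model of blind multichannel identification. The methods of Xu et al.\ (1995) and Moulines et al.\ (1995) are consistent for fixed $q$. They require the loading polynomial to have no zeros, which holds generically when $n>k$ (Anderson and Deistler, 2008). Cram\'er--Rao bounds are given by de Carvalho and Slock (2017). For long filters, Lee, Krahmer and Romberg (2018) point out that the relevant spectral gap is very small, and they restore stability by confining the filters to a known subspace. The sample size condition of Lee, Tian and Romberg (2018), under a bilinear model for the filters, contains the square of the filter length. We know of no earlier subquadratic guarantee for unrestricted long filters with $n$ fixed, and of no superlinear lower bound.

Our proofs borrow several ideas. Spreading a continuous symmetry over many scales goes back to Mermin and Wagner (1966), and Abbe et al.\ (2018) use such arguments in estimation. The estimator uses Tikhonov regularization and the classical device of multiplying independent estimates to avoid bias. Its analysis rests on Wolff's theorem on ideals of bounded analytic functions.

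Section 2 collects known results, and Section 3 makes preliminary reductions. Section 4 constructs the estimator, and Section 5 proves the lower bound. The proofs of five lemmas are in the Appendix.

A filter is a Laurent polynomial $x=\sum x_hz^h$ with real matrix coefficients. We put $x^*=\sum x_h'z^{-h}$ and $\deg x=\max\{|h|:x_h\ne0\}$. The inner product is $\langle x,y\rangle=\sum\mathrm{tr}\,x_h'y_h$, with norm $\|x\|$, and $\|x\|_\infty$ is the largest operator norm of $x(z)$ on $|z|=1$. For an integer interval $I$, the projection $P_I$ keeps the coefficients with index in $I$, and $P_I^\perp=1-P_I$. With $G=\sum_{j=0}^qG_jz^j$, the spectral density of $R_t$ is $\sigma^2I+\Sigma$, where $\Sigma=GG^*/(q+1)$.

\section{Some known results}
\begin{lemma}\label{gauss} (See Nualart (2006), Chapter 1.) Let $y$ be a standard Gaussian vector. Let $x(y)$ be a polynomial and $v(y)$ a polynomial vector field, both of degree at most $d$. Put $\partial^*v=\langle y,v\rangle-\mathrm{div}\,v$. Then, for $p\ge2$,
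\[
\|x\|_{L^p}\le(p-1)^{d/2}\|x\|_{L^2},\quad \rE\|\nabla x\|^2\le d\,\rE x^2,\quad \rE(\partial^*v)^2\le(d+1)\rE\|v\|^2.
\]
Also $\rE\langle\nabla F,v\rangle=\rE(F\partial^*v)$ for bounded smooth $F$ with polynomially bounded gradient.
\end{lemma}

\begin{lemma}\label{inner} (Forney (1975), Rosenblum (1968).) Let $G$ be an $n\times k$ polynomial matrix of generic rank $k<n$. There is an $(n-k)\times n$ rational matrix $\Theta$, analytic and of full rank on $|z|\le1$, such that $\Theta G=0$ and the rows of $\Theta(z)$ are orthonormal on $|z|=1$.
\end{lemma}
Here $\Theta=O^{-1}N$, where $N$ is a minimal polynomial basis of the left kernel and $NN^*=OO^*$ is the Fej\'er--Riesz factorization.

\begin{lemma}\label{wolff} (Wolff; see Garnett (2007), Theorem VIII.2.3 and its proof.) Let $F$ and $\Phi=(\Phi_1,\dots,\Phi_m)$ be analytic in the unit disc, with $|F(z)|\le\|\Phi(z)\|\le1$. Then $F^3=\sum\alpha_i\Phi_i$, where the $\alpha_i$ are analytic and bounded by a constant depending only on $m$.
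\end{lemma}

\section{Regular loadings and splitting of the sample}
Call $G$ \emph{$\beta$-regular} if, for every $\mathbb R^k$-valued filter $u$ and every interval $I$,
\begin{align}
\|P_{(-\infty,-1]}(Gu)\|^2&\ge q^{-\beta}\sum_{h\ge1}(h\wedge q)\|u_{-h}\|^2,\label{R1}\\
\|P_{[q+1,\infty)}(Gu)\|^2&\ge q^{-\beta}\sum_{h\ge1}(h\wedge q)\|u_h\|^2,\label{R2}\\
\|P_IG\|_\infty&\le|I|^{1/2}\log q.\label{R3}
\end{align}
For Gaussian $G$ and a fixed $u$, the first two inequalities hold in expectation without the factor $q^{-\beta}$. The next lemma bounds the price of uniformity in $u$.

\begin{lemma}\label{regular}
If $n\ge400k$, a Gaussian $G$ is $(400k/n)$-regular with probability tending to one.
\end{lemma}

Theorem \ref{main}(a) follows from this lemma and the next result.

\begin{theorem}\label{det}
There is an absolute constant $b\ge1$ with the following property. Fix $n,k$, $\sigma>0$ and $\delta\in(0,1]$, and let $\beta=\delta/(14b)$. If $T\ge q^{1+\delta}$, the estimator of Section 4 equals $(k,q)$ with probability tending to one as $q\to\infty$, uniformly over deterministic $\beta$-regular $G$ in (\ref{model}). It also estimates the column space of $(\Lambda_0',\dots,\Lambda_q')'$ with principal angles tending to zero.
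\end{theorem}

Until the end of Section 4, $G$ is deterministic and $\beta$-regular. Let $\Gamma_h=\rE R_{t+h}R_t'$. Let $\hat\Gamma_h$ be its unbiased sample version, averaged over $T'$ periods, with $\hat\Gamma_{-h}=\hat\Gamma_h'$. The spectral density is bounded by $\sigma^2+\log^2q$. The variance formula for Gaussian quadratic forms therefore gives
\begin{equation}\label{var}
\mathrm{Var}\sum_h\langle a_h,\hat\Gamma_h\rangle\le4(\sigma^2+\log^2q)^2\|a\|^2/T'.
\end{equation}

We first find $q$ within a factor of four. Apply a shift of (\ref{R2}) to the columns of $G^*$, and then apply (\ref{R1}) to a monomial. This gives
\[
(q+1)^2\sum_{q/2<h\le q}\|\Gamma_h\|^2\ge q^{-\beta}\frac q4\sum_{j\le q/4}\|G_j\|^2\ge q^{-2\beta}\frac{q^2}{16}.
\]
Put $N_*=T^{1/(1+\delta)}\ge q$. Using the first third of the sample, let $Q$ be the largest power of two $N\le2N_*$ for which $\sum_{N/4<h\le N}\|\hat\Gamma_h\|^2\ge N_*^{-3\beta}$. By (\ref{var}), the total squared error over these lags is $o_P(N_*^{-3\beta})$. So $q\le Q<4q$ with probability tending to one, and we assume this from now on.

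Set
\[
\ell=Q^\beta,\qquad \eta=\ell^{-b}=Q^{-\delta/14}.
\]
We write $x\lesssim y$ if $x\le y\log^Aq$ for large $q$, where $A$ may depend on $n,\sigma,\delta$. We write $x\pc y$ if $x\le\ell^Cy$ for large $q$, where $C$ is absolute and does not depend on $b$. Only finitely many such exponents $C$ occur, and $b$ is taken so large that $\ell^C\eta\le\ell^{-20}$ for all of them. A quantity is \emph{negligible} if it is smaller than every power of $1/q$.

Shifting (\ref{R1}) and (\ref{R2}) gives, for $s\le t$,
\begin{equation}\label{RIP}
\|P_{[s,t]}^\perp(Gu)\|^2\ge\ell^{-1}\sum_h\big\{(s-h)_+\wedge q+(h+q-t)_+\wedge q\big\}\|u_h\|^2.
\end{equation}
Taking $u$ far from $[s,t]$ shows that $G^*G\ge(q/\ell)I_k$ on the unit circle.

Cut the last third of the sample into blocks of length $\asymp T$, separated by gaps of length $Q$. The blocks are independent, and their number will depend only on $\delta$. Each block provides a copy of
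\begin{equation}\label{Y}
Y=\sqrt Q\Big(\sum_{|h|\le Q}\hat\Gamma_hz^h-\sigma^2I\Big)=G\psi_0+W,\qquad\psi_0=\frac{\sqrt Q}{q+1}G^*.
\end{equation}
By (\ref{var}), $\rE\langle W,a\rangle^2\lesssim\eta^{14}\|a\|^2$ for every filter $a$.

\section{Estimation of $q$ and $k$}
By (\ref{Y}), we see $G$ multiplied by an unknown filter $\psi_0$ of degree $q$. We shall construct filters $X$ for which $\psi_0X$ is shorter and shorter.

\subsection{Samplers}
Some quantities are computed once and then \emph{frozen}. Expectations are conditional on everything frozen so far. A \emph{sampler} computes a filter $X$ with $n$ rows and $\lesssim1$ columns from a bounded number of unused blocks. Given the frozen quantities, the coefficients of $X$ are polynomials of bounded degree in the observations. Running the sampler on other blocks gives independent draws. A bounded number of events concerning frozen quantities will be shown to have probability $1-o(1)$, and each is assumed from then on.

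The procedure works in rounds. Each round has an integer scale $L\le2Q\ell^4$. All filters have degree at most $q^2$, and those of degree $\pc L$ are called \emph{short}. Let $\|x\|_w^2=\sum(|h|+L)\|x_h\|^2$. For a random filter $x$, define
\[
[x]_0^2=\sup_{\|a\|=1}\rE\langle x,a\rangle^2,\qquad [x]^2=\sup_{\|a\|_w=1}\rE\langle x,a\rangle_w^2,\qquad |x|^2=\sup_{|z|=1}\rE\|x(z)\|^2 .
\]
The first two norms measure the noise in one direction at a time. A nonrandom linear map increases them by at most its operator norm. Consequently an inequality between the norms of two linear images of $x$, such as (\ref{RIP}), carries over to them.

\begin{lemma}\label{rules}
(i) We have $|x|\lesssim[x]$ and $\sqrt L[x]_0\le[x]$. If $x$ is short, then $[x]\pc\sqrt L[x]_0$.

(ii) If $x$ and $y$ are independent, then $[xy]_0\le\min(|x|[y]_0,[x]_0|y|)$ and $[xy]\lesssim[x][y]$. If moreover $y$ is short, then $[xy]\pc[x]|y|$, and likewise for $yx$.
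\end{lemma}

A sampler has \emph{length} $D$ and \emph{noise} $s$ if
\begin{equation}\label{state}
\psi_0X=\psi+\phi,\qquad\deg\psi\le D,\qquad\ell^{-1}I_k\lesssim\psi\psi^*\lesssim I_k,\qquad[\phi]\le s,
\end{equation}
where $\psi$ depends only on $G$ and the frozen quantities. Truncate the Neumann series for $(\psi\psi^*)^{-1}$ after $\lceil\ell^{3/2}\rceil$ terms. This gives a filter $\psi^\dagger$ at negligible distance from $\psi^*(\psi\psi^*)^{-1}$, with
\[
\deg\psi^\dagger\le D\ell^2/4,\qquad\|\psi^\dagger\|_\infty^2\lesssim\ell .
\]
The filters $\psi$ and $\psi^\dagger$ appear only in the analysis.

To start, freeze one copy $\hat\Sigma=Y/\sqrt Q$ and put
\[
X_0=\big\{I-(I-\hat\Sigma/\ell)^{\lceil\ell^3\rceil}\big\}^{\lceil\log Q\rceil}.
\]
Lemma \ref{gauss} and a net on the circle give $\|\hat\Sigma-\Sigma\|_\infty\lesssim\eta^7$. The $k$ nonzero eigenvalues of $\Sigma(z)$ lie in $[1/(2\ell),\log^2q]$. Hence $X_0(z)$ differs negligibly from the projection on the top $k$ eigenvectors of $\hat\Sigma(z)$. That projection is within $\pc\eta^7$ of the projection on the range of $G(z)$. So $X=X_0$ is a sampler of length $L=\lceil Q\ell^4\rceil$ and noise zero. Moreover, $\|X_0(z)x\|\pc\|\psi_0(z)X_0(z)x\|$ up to a negligible multiple of $\|x\|$.

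Every later sampler has the form $X_0\Xi$, with $|\Xi|$ polynomially bounded in $q$ and $\deg X\lesssim Q\ell^6$. Thus (\ref{state}) with $s\le1$ implies $|X|\pc1$. For a copy of $Y$ independent of $X$, we obtain
\begin{equation}\label{WX}
YX=G\psi+E,\qquad E=G\phi+WX,\qquad[WX]_0\pc\eta^7.
\end{equation}
Suppose that an integer $p$ with $|p-q|\le D$ is known. Then $J=[-D,p+2D]$ contains the support of $G\psi$. A \emph{pilot} is a frozen copy $\hat Z=P_J(YX)$.

\begin{lemma}\label{pilot}
Assume (\ref{state}) with $D\le L$ and $\eta^7\le s\le1$. Then $[P_IE]_0\pc s$ whenever $|I|\pc L$. With probability $1-o(1)$, a pilot satisfies
\[
\|\hat Z-G\psi\|_\infty\pc s\sqrt q,\qquad\|P_I^\perp((\hat Z-G\psi)\chi)\|\pc s\|\chi\|_w
\]
for all filters $\chi$ and all intervals $I$ whose endpoints are within $O(L)$ of $0$ and $q$.
\end{lemma}

\begin{lemma}\label{tik}
Let $\|\hat\cA-\cA\|\le\lambda$ and $B=(\hat\cA^*\hat\cA+\lambda^2)^{-1}\hat\cA^*$. Then
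\[
\|B\|\le1/\lambda,\qquad\|I-B\cA\|\le2,\qquad\|\cA(I-B\cA)\|\le3\lambda.
\]
\end{lemma}
\textsc{Proof}. The singular value decomposition gives $\|B\|\le1/(2\lambda)$, $\|\hat\cA B\|\le1$, $\|I-B\hat\cA\|\le1$ and $\|\hat\cA(I-B\hat\cA)\|\le\lambda/2$. Now use $I-B\cA=(I-B\hat\cA)+B(\hat\cA-\cA)$. \hfill$\Box$

\medskip
We call $B$ the \emph{$\lambda$-inverse} of $\hat\cA$. It acts on matrix filters column by column.

A round starts with a sampler of length $L$ and noise $\eta^4$, and an integer $p$ with $|p-q|\le L$. Initially $p=Q$. Put $\bar L=\lceil L\ell^2\rceil$. A round consists of the next three steps.

\subsection{Locating the lag}
Take a pilot $\hat Z$. For each $p'\ge0$ with $|p'-p|\le L$, define a quadratic form on vector filters of degree at most $\bar L$ by
\[
\mathcal Q_{p'}(\chi)=\|P_{[0,p']}^\perp(\hat Z\chi)\|^2+\eta^4L\|\chi\|^2-\frac{\eta^2L}{Q}\|\hat Z\chi\|^2.
\]
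Replace $p$ by the smallest $p'$ for which this form has a nonpositive eigenvalue. We claim that then
\begin{equation}\label{loc}
0\le q-p\le\eta L.
\end{equation}

First let $p'=q$ and $\chi=\psi^\dagger x$, where $x\in\mathbb R^k$ is a unit vector. Then $G\psi\chi$ differs negligibly from $Gx$. By Lemma \ref{pilot}, the first two terms of $\mathcal Q_q(\chi)$ are $\pc\eta^4L$, while $\|\hat Z\chi\|^2\ge q/(2\ell)$. So $\mathcal Q_q$ is negative definite on $\psi^\dagger\mathbb R^k$.

Conversely, let $\mathcal Q_{p'}(\chi)\le0$ with $\chi\ne0$ and $p'\le q$. Normalize by $\|\hat Z\chi\|^2=Q$, so that $\|\chi\|\le1/\eta$. For $u=\psi\chi$, Lemma \ref{pilot} and (\ref{R3}) give
\begin{equation}\label{feas}
\|\hat Z\chi-Gu\|\pc\eta^3\sqrt q,\qquad\|u\|\gtrsim1,\qquad\|P_{[0,p']}^\perp(Gu)\|^2\le4\eta^2L.
\end{equation}
By (\ref{RIP}), the last left-hand side is at least $(q-p')\|u\|^2/\ell$. This proves (\ref{loc}).

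\emph{If $L<\ell^{10}$, the procedure stops.} Then $\eta L<1$, so $\hat q:=p$ equals $q$. Let $\hat k$ be the number of nonpositive eigenvalues of $\mathcal Q_{\hat q}$. We have seen that $\hat k\ge k$. For $\chi$ as above with $p'=q$, (\ref{RIP}) and (\ref{feas}) give $\|u-u_0\|\pc\eta$, where $u_0\in\mathbb R^k$ is the constant coefficient of $u$. Hence $\chi\mapsto u_0$ is injective on the nonpositive eigenspace, and $\hat k=k$. Also $\|\hat Z\chi-Gu_0\|\pc\eta\sqrt q$. So $\hat Z$ maps this eigenspace to a consistent estimate of the column space of the stacked loadings.

If $L\ge\ell^{10}$, the round continues.

\subsection{Shortening the filter}
Put $L'=\lceil L\ell^{-10}\rceil$ and $M=\lceil10/\beta\rceil$. Define
\[
I_m=[-2mL',\,p+2mL'],\qquad U_m=[-2mL',\,p-q+2mL'].
\]
If $u$ is supported in $U_m$, then $Gu$ is supported in $I_m$. By (\ref{loc}), $U_1\supset[-L',L']$.

Let $\mathcal X_m$ be the space of filters of degree at most $(m+1)\bar L$, with norm $\sqrt L\|\cdot\|$. On it define $\cA_m\chi=P_{I_m}^\perp(G\psi\chi)$. Replacing $G\psi$ by a pilot changes $\cA_m$ by at most $\eta$, according to Lemma \ref{pilot}. Let $B_m$ be the $\eta$-inverse of the pilot operator.

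Draw and freeze $\chi_0\in\mathcal X_0$ with $\lceil\log^2Q\rceil$ columns and independent $N(0,1/L')$ coefficients. For $m=1,\dots,M$, using new draws of $X$ and $Y$ each time, compute
\[
\chi_m=\chi_{m-1}-B_mP_{I_m}^\perp\big(P_J(YX)\,\chi_{m-1}\big).
\]
The new sampler returns $X\chi_M$, with one more draw of $X$. We show that it has length $L_1=\lceil L\ell^{-9}\rceil$ and noise $\pc\eta^3$. Define the noiseless iterates by $\bar\chi_0=\chi_0$ and $\bar\chi_m=(I-B_m\cA_m)\bar\chi_{m-1}$. The role of $\psi$ in (\ref{state}) will be taken by
\[
\psi_1=P_{U_{M+1}}(\psi\bar\chi_M),
\]
which has degree $O(L')$, hence at most $L_1$.

\emph{The tail.} Let $\tau_m=P_{U_{m+1}}^\perp(\psi\bar\chi_m)$. Up to negligible errors, $\cA_m\bar\chi_{m-1}=\cA_m\psi^\dagger\tau_{m-1}$, and $\psi^\dagger\tau_{m-1}\in\mathcal X_m$. Hence $\cA_m\bar\chi_m=\cA_m(I-B_m\cA_m)\psi^\dagger\tau_{m-1}$ up to a negligible error. By (\ref{RIP}) and Lemma \ref{tik},
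\[
\|\tau_m\|\pc L^{-1/2}\|\cA_m\bar\chi_m\|\pc\eta\|\tau_{m-1}\|+\text{negligible}.
\]
Since $\|\tau_0\|\le q$ with probability $1-o(1)$, we get $\|\tau_M\|\le q^{-9}$.

\emph{The size of $\psi_1$.} In this paragraph the randomness is that of $\chi_0$. The map $\chi_0\mapsto\bar\chi_m$ has norm at most $2^M$. So $\|\bar\chi_m\|_\infty\pc1$ for all $m$, with probability $1-o(1)$. For the same reason the columns of $\psi_1(z)$, which are independent and identically distributed Gaussian vectors, have covariance $\lesssim|U_{M+1}|/L'\lesssim1$.

For a lower bound, fix $|z_0|=1$ and a unit vector $x\in\mathbb C^k$. Apply the complexified map to
\[
\chi=\psi^\dagger x\sum_{0\le j<L'}(z/z_0)^j,\qquad\|\chi\|^2\lesssim\ell L'.
\]
Every $\cA_m\chi$ is negligible. Therefore the linear functional that sends a column of $\chi_0$ to the $x$-component of the corresponding column of $\psi_1(z_0)$ takes the value $L'+o(1)$ at $\chi$. Its variance is thus $\gtrsim(1/L')\,L'^2/(\ell L')=1/\ell$.

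There are $\lceil\log^2Q\rceil$ columns and $k$ is fixed. So $\psi_1\psi_1^*(z_0)$ is within a factor of two of its mean, except with negligible probability. A net on the circle gives $\ell^{-1}I_k\lesssim\psi_1\psi_1^*\lesssim I_k$.

\emph{The noise.} The difference $\Delta_m=\chi_m-\bar\chi_m$ satisfies
\[
\Delta_m=(I-B_m\cA_m)\Delta_{m-1}-B_mP_{I_m}^\perp\big((P_JE)\chi_{m-1}\big),
\]
with $E$ independent of $\chi_{m-1}$. Only coefficients of $E$ within $O(\bar L)$ of the ends of $J$ contribute. Lemmas \ref{rules}--\ref{tik} give
\[
\sqrt L[\Delta_m]_0\le2\sqrt L[\Delta_{m-1}]_0+\ell^C\eta^3|\chi_{m-1}|.
\]
Here $|\chi_{m-1}|\lesssim\|\bar\chi_{m-1}\|_\infty+|\Delta_{m-1}|$. By induction, $|\Delta_m|\le1$ and $[\Delta_m]\pc\eta^3$ for all $m\le M$. The number of iterations enters only through the constant $2^M$. Finally,
\[
\psi_0X\chi_M-\psi_1=\tau_M+\psi\Delta_M+\phi\chi_M,
\]
and each term on the right has $[\,\cdot\,]\pc\eta^3$.

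\subsection{Reducing the noise}
Now let $X,\psi,\phi,\psi^\dagger,J$ refer to the sampler just built, with $D=L_1$. Take a new pilot $\hat Z$. We bring the noise back to $\eta^4$, so that losses do not accumulate over the rounds.

\emph{Distant coefficients.} Let $\cA\chi=P_J^\perp(G\psi\chi)$ act on filters of degree at most $\deg X+Q+\bar L$, with norm $\|\cdot\|_w$. Its pilot version is within $\eta^2$ of it. Let $B$ be the $\eta^2$-inverse of the pilot version. With independent draws $X,\tilde X,Y$, put
\[
\chi=BP_J^\perp(YX),\qquad X^+=X-\tilde X\chi.
\]
Up to a negligible error, $P_J^\perp(G\phi)=\cA\psi^\dagger\phi$. Hence $\chi=B\cA\psi^\dagger\phi+BP_J^\perp(WX)$ to the same accuracy. By Lemma \ref{tik} and (\ref{WX}),
\[
[\chi]\pc\eta^3,\qquad[P_J^\perp(G(\phi-\psi\chi))]_0\pc\eta^5,
\]
where we also used $\|\cA B\|\le2$. By (\ref{RIP}), the part of $\phi-\psi\chi$ with $|h|>6L_1$ has $[\,\cdot\,]\pc\eta^5$. Indeed, for these $h$ the weight $|h|+L$ is $\pc$ the weight in (\ref{RIP}), because all degrees are $\pc q$. Next, $\psi_0X^+=\psi+(\phi-\psi\chi)-\tilde\phi\chi$, and $[\tilde\phi\chi]\pc\eta^6$ by Lemma \ref{rules}. Therefore
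\begin{equation}\label{split}
\psi_0X^+=\psi+\phi_1+\phi_2,\qquad\deg\phi_1\le6L_1,\qquad[\phi_1]\pc\eta^3,\qquad[\phi_2]\pc\eta^5.
\end{equation}

\emph{Central coefficients.} Define the frozen filter
\[
V=\frac1{Q\ell}\sum_{0\le j<\ell^4}\Big(I-\frac{\hat Z^*\hat Z}{Q\ell}\Big)^j\hat Z^*.
\]
Up to powers of $\log q$, the nonzero squared singular values of $G\psi$ lie between $q\ell^{-2}$ and $q$. So with $G\psi$ in place of $\hat Z$, this sum is negligibly far from the pseudoinverse of $G\psi$. The matrices raised to the power $j$ are contractions. Lemma \ref{pilot} therefore gives
\[
\|V\|_\infty\pc q^{-1/2},\qquad\|VG-\psi^\dagger\|_\infty\pc\eta^3.
\]
Let $\pi$ keep the coefficients with $|h|\le L_1\ell^2$. With $Y$ and $\tilde X$ drawn anew, put
\[
\chi=\pi\big(V(YX^+-\hat Z)\big),\qquad X^{++}=X^+-\tilde X\chi.
\]
Since $\pi(\psi^\dagger\phi_1)=\psi^\dagger\phi_1$, we have $\chi=\bar\chi+\psi^\dagger\phi_1+r$, where
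\begin{align*}
\bar\chi&=\pi\big(V(G\psi-\hat Z)\big),\\
r&=\pi\big((VG-\psi^\dagger)\phi_1+VG\phi_2+VWX^+\big).
\end{align*}
The filter $\bar\chi$ depends only on $G$ and frozen quantities. Also $\|\bar\chi\|_\infty\pc\eta^3$, because $\pi$ costs a factor $O(\log q)$ in the supremum norm. By (\ref{WX}), (\ref{split}), Lemma \ref{rules} and $L\pc q$, we have $[r]\pc\eta^5$ and $|\chi|\pc\eta^3$. Up to a negligible error, $\phi_1$ now cancels:
\[
\psi_0X^{++}=\psi(I-\bar\chi)+\phi_2-\psi r-\tilde\phi\chi.
\]
The first term has degree at most $L/\ell$ and satisfies the size bounds in (\ref{state}). The remaining terms have $[\,\cdot\,]\pc\eta^5$, hence at most $\eta^4$. Decreasing $L$ only decreases this norm. So $X^{++}$ and $p$ meet the requirements of the next round, at scale $\lceil L/\ell\rceil$.

The procedure stops after $O(1/\beta)$ rounds. The total number of blocks used depends only on $\delta$. Apart from computing sample autocovariances, all operations are linear algebra in dimension polynomial in $Q$. This proves Theorem \ref{det}, and with it Theorem \ref{main}(a).

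\section{Impossibility of estimating $q$ from a shorter sample}
We prove Theorem \ref{main}(b). Fix a test with values in $[0,1]$. For any $n\times k$ filter $G$, let $F(G)$ be the expectation of the test when the data have spectral density $\sigma^2I+GG^*/(q+1)$. Its directional derivatives satisfy
\begin{equation}\label{DF}
DF(G)[G\phi]=0\quad\text{if }\phi^*=-\phi,\qquad|DF(G)[\rho]|\le\frac{2\sqrt T}{\sigma^2q}\|G\|_\infty\|\rho\|.
\end{equation}
The first relation holds because $F$ is a smooth function of $GG^*$. For the second, let $S$ be the covariance matrix of the whole sample. The score has variance $\frac12\mathrm{tr}(S^{-1}\dot S)^2\le\sigma^{-4}Tq^{-2}\|\rho G^*+G\rho^*\|^2$, and the Cauchy--Schwarz inequality applies.

Let $\tilde G=\sum_{j=1}^{q+1}G_jz^j$ be Gaussian, and in this section put $G=\theta\xi+\tilde G$, where $\xi$ is a constant matrix and $0\le\theta\le1$. At $\theta=0$ the data have law $\rP_q$. At $\theta=1$, with $\xi$ standard Gaussian, their law is within $O(q^{-1/2})$ of $\rP_{q+1}$ in total variation. This is because the variances of $O(q)$ Gaussian loadings differ by a factor $1+O(1/q)$. So it suffices to prove that
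\begin{equation}\label{goal}
\rE\,DF(G)[\xi]\to0,
\end{equation}
uniformly over tests, over $\theta$, and over nonrandom $\xi$ with $\|\xi\|\le B$, for each fixed $B$.

Write $P=P_{[1,q+1]}$. Call $\min(j,q+2-j)$ the \emph{depth} of $G_j$. Fix integers $m_0\ge1$ and $K\ge\max(1,B^2)$. Define $L_0=0$ and
\[
N_m=\begin{cases}K(L_m+1),&m<m_0,\\ L_m+1,&m\ge m_0,\end{cases}\qquad L_{m+1}=3N_m.
\]
Let $M$ be the first $m$ with $20N_m>q$. Then $M\ge\log_4q-O(1)$.

Start with $\rho_0=\xi$. Suppose that $\rho_m$ depends only on coefficients of depth at most $L_m$, and that $\rho_m=\rho^-+\rho^+$ with supports in $[-L_m,0]$ and $[q+2,q+2+L_m]$. Let $H^-$ and $H^+$ be the parts of $\tilde G$ of depth in $(N_m,2N_m]$, at the left and the right end respectively. For a small absolute constant $c_1>0$, set
\begin{gather*}
\zeta=(H^-)^*\rho^-+(H^+)^*\rho^+,\qquad\phi_m=\frac{c_1}{nN_m}(\zeta-\zeta^*),\\
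\rho_{m+1}=\rho_m-P^\perp(G\phi_m),\qquad v_m=P(G\phi_m).
\end{gather*}
The filter $\phi_m$ is supported on $N_m<|h|\le3N_m$, so $\rho_{m+1}$ has the required form. We regard $v_m$ as a vector field on the Gaussian space of $\tilde G$.

\begin{lemma}\label{contract}
If $c_1$ is small enough, then $\rE\|\rho_{m+1}\|^2\le(1-c_1k/n)\rE\|\rho_m\|^2$ for $m<M$.
\end{lemma}

\begin{lemma}\label{diverg}
For $m<M$, we have $\rE(\partial^*v_m)^2\le C_{n,B}(m+1)\dfrac{L_m+1}{N_m}\rE\|\rho_m\|^2$.
\end{lemma}

Since $\xi=\rho_M+\sum_{m<M}(G\phi_m-v_m)$, the first part of (\ref{DF}) and Lemma \ref{gauss} give
\[
\rE\,DF(G)[\xi]=\rE\,DF(G)[\rho_M]-\sum_{m<M}\rE(F\partial^*v_m).
\]
We have $\rE\|G\|_\infty^2=O(q\log q)$. By (\ref{DF}) and Lemma \ref{contract}, the square of the first term is
\[
O\Big(\frac Tq\,q^{-c_1k/(n\log4)}\log q\Big).
\]
This tends to zero when $T\le q^{1+ck/n}$ with $c=c_1/2$. By both lemmas, the sum is bounded in absolute value by
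\[
C_{n,B}\sum_{m\ge0}\big(K^{-1/2}+1_{\{m\ge m_0\}}\big)\sqrt{m+1}\,(1-c_1k/n)^{m/2}.
\]
This is arbitrarily small for large $K$ and $m_0$. Hence (\ref{goal}) holds, and Theorem \ref{main}(b) is proved.

\begin{remark}
Our constants $c$ and $C$ are far apart, and the estimator uses too many blocks to be practical. The determinant bound (\ref{dettheta}) below spreads a loss of $q^{-O(k)}$ over $n-k$ directions. A heuristic count of this kind, using both ends of the window together, suggests the exact exponent $2n/(2n-k)$. We have not proved this.
\end{remark}

\appendix
\section{Some proofs}
\subsection{Proof of Lemma \ref{regular}}
Inequality (\ref{R3}) follows from Gaussian tails and a union bound over the intervals and a net on the circle. By time reversal, it remains to prove (\ref{R1}). Put $r=1-q^{-3}$ and $G_r(z)=G(rz)$. We claim that for each $1\le L\le q$, with probability $1-O(1/q)$, there is a bounded analytic $k\times n$ matrix $g$ with
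\begin{equation}\label{bezout}
gG_r=z^{L-1}I_k,\qquad\|g\|_\infty\lesssim q^{192k/n}L^{-1/2}.
\end{equation}

We construct row $\nu$ of $g$. Let $\mathbf e_\nu$ be the corresponding coordinate vector and $L'=\lceil L/3\rceil$. Split the Gaussian coefficients as $G=\bar G+h\mathbf e_\nu'$. Here $h=\sum_{0\le j<L'}h_jz^j$ has independent $N(0,I_n/2)$ coefficients and is independent of $\bar G$. Apply Lemma \ref{inner} to $\bar G$ and put $\Phi=\Theta h$. Then $\Theta G=\Phi\mathbf e_\nu'$.

Take a $q^{-6}$-net of the disc $|z|\le r$, with $O(q^{12})$ points. At a fixed $z$, the distance of a column of $\bar G(z)$ from the complex span of the others is at least the distance of its real part from a real subspace of dimension $2k-2$. Hence the smallest singular value of $\bar G(z)$ is below $1/q$ with probability $O(q^{-(n-2k)})$. We may therefore assume that it is at least $1/q$ on the net, and that $\|\bar G\|_\infty\le q$.

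The maximal minors of $\bar G$ are, up to signs, a common scalar function $\omega(z)$ times the complementary minors of $\Theta$. Since $\Theta$ has full rank, $\omega$ is analytic on the closed disc. Write $\dagger$ for the conjugate transpose in this proof. The Cauchy--Binet formula gives
\[
\det\bar G(z)^\dagger\bar G(z)=|\omega(z)|^2\det\Theta(z)\Theta(z)^\dagger.
\]
On the circle $|\omega|\le q^k$, and the maximum principle extends this bound to the disc. So on the net
\begin{equation}\label{dettheta}
\det\Theta(z)\Theta(z)^\dagger\ge q^{-4k}.
\end{equation}
All $n-k$ singular values of $\Theta(z)$ are at most one. By (\ref{dettheta}), at least $n/4$ of them are at least $q^{-8k/n}$.

Let $s(z)^2=\sum_{j<L'}|z|^{2j}$. After multiplication by a unimodular constant, $h(z)$ has independent real and imaginary parts, and the real part has independent entries of variance at least $s(z)^2/4$. As a map on $\mathbb R^n$, $\Theta(z)$ has Gram matrix $\mathrm{Re}\,\Theta^\dagger\Theta\ge\frac12\Theta^\dagger\Theta$. Conditioning on $\bar G$ and on the imaginary part, we get
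\[
\rP\big(\|\Phi(z)\|\le q^{-56/n}q^{-8k/n}s(z)\big)=O\big((q^{-56/n})^{n/4}\big)=O(q^{-14}).
\]
We may also assume that $\|h\|_\infty\le\sqrt{L'}\log q$. By Cauchy's estimate, $\Phi$ is then $O(q^4)$-Lipschitz on $|z|\le r$, and so is $s$. A union bound over the net gives
\[
\tfrac14q^{-64k/n}\sqrt{L'}\,|z|^{L'-1}\le\|\Phi(rz)\|\le\sqrt{L'}\log q,\qquad|z|\le1.
\]
Apply Lemma \ref{wolff} to $\Phi(rz)/(\sqrt{L'}\log q)$ and $F=q^{-64k/n}z^{L'-1}/(4\log q)$. We obtain an analytic row $\alpha$ with $\alpha(z)\Phi(rz)=z^{3(L'-1)}$ and $\|\alpha\|_\infty\lesssim q^{192k/n}L^{-1/2}$. The required row of $g$ is $z^{L-1-3(L'-1)}\alpha(z)\Theta(rz)$. This proves (\ref{bezout}).

Write $P_-=P_{(-\infty,-1]}$. Since $g$ is analytic, $P_-(z^{L-1}u)=P_-(g\,P_-(G_ru))$. Hence
\[
L\sum_{h\ge L}\|u_{-h}\|^2\lesssim q^{384k/n}\|P_-(G_ru)\|^2.
\]
Sum this over the powers of two $L\le q$, including $L=1$. Also $\|P_-((G_r-G)u)\|\le q^{-1}\|P_-u\|$, because $\|G_r-G\|_\infty\le1/q$. Therefore
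\[
\sum_{h\ge1}(h\wedge q)\|u_{-h}\|^2\lesssim q^{384k/n}\big(\|P_-(Gu)\|^2+q^{-2}\|P_-u\|^2\big).
\]
The last term is absorbed on the left, and (\ref{R1}) follows with $\beta=400k/n$.

\subsection{Proof of Lemma \ref{rules}}
Evaluation of an entry at a point of the circle has squared dual norm $\sum_{|h|\le q^2}(|h|+L)^{-1}\lesssim1$. This gives $|x|\lesssim[x]$. The rest of (i) is a comparison of weights.

For (ii), condition on $x$ to get
\[
\rE\langle xy,a\rangle^2\le[y]_0^2\,\rE\|x^*a\|^2\le[y]_0^2|x|^2\|a\|^2.
\]
The other bound on $[xy]_0$ is symmetric. It controls the part of $xy$ with $|h|\le2L$.

For $N=2^jL$, let $x^N=P_{[-N,N]}^\perp x$. Then $[x^N]_0\le N^{-1/2}[x]$ and $|x-x^N|\lesssim[x]$. For $|h|>2N$, the coefficients of $xy$ are those of $x^Ny+(x-x^N)y^N$. So the part of $xy$ with $2N<|h|\le4N$ has $[\,\cdot\,]\lesssim[x][y]$. There are $O(\log q)$ such parts.

If $y$ is short, then $y^N=0$ for $N\ge\deg y$, and these parts are $\lesssim[x]|y|$. The remaining part of $xy$ is short, so (i) applies.

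\subsection{Proof of Lemma \ref{pilot}}
For a filter $H$, put $\langle H\rangle=\max_I|I|^{-1/2}\|P_IH\|_\infty$. Split $\chi$ into its part with $|h|\le L$ and dyadic parts with $N/2<|h|\le N$. A part of degree $N\ge L$ has norm $O(N^{-1/2}\|\chi\|_w)$.

If $|I|\pc L$, such a part contributes to $P_I(H\chi)$ only through an interval of $\pc N$ coefficients of $H$. If $H$ is supported within distance $O(L)$ of an interval $I$, the part contributes to $P_I^\perp(H\chi)$ only through two such intervals. In the respective cases,
\begin{equation}\label{hankel}
\|P_I(H\chi)\|\pc\langle H\rangle\|\chi\|_w,\qquad\|P_I^\perp(H\chi)\|\pc\langle H\rangle\|\chi\|_w.
\end{equation}
The first bound with $H=G$, together with (\ref{R3}) and (\ref{WX}), gives $[P_IE]_0\pc s$.

For an arbitrary interval $I$, we have $P_I(G\phi)(z)=\sum_h(P_{I-h}G)(z)\phi_hz^h$. By (\ref{R3}), each entry is a linear functional of $\phi$ with dual norm $\lesssim|I|^{1/2}$. With (\ref{WX}), this gives $|P_IE|\pc s|I|^{1/2}$.

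The entries of $E$ are Gaussian polynomials of bounded degree. Apply Lemma \ref{gauss} with $p$ of order $\log q$, and take a union bound over intervals and a net on the circle. It follows that $\langle P_JE\rangle\pc s$ with probability $1-o(1)$. Now $\hat Z-G\psi=P_JE$ and $|J|\pc q$, which gives the bound in the supremum norm. The other assertion follows from (\ref{hankel}).

\subsection{Proof of Lemma \ref{contract}}
Write $\rho,\phi,N$ for $\rho_m,\phi_m,N_m$, and put $a=c_1/(nN)$. The filters $H^\pm$ are independent of $\rho$ and of each other, and $\rE H^\pm(H^\pm)^*=kNI_n$. The two summands of $\zeta$ are supported on negative and positive indices respectively. Hence
\[
\rE\|\zeta\|^2=kN\,\rE\|\rho\|^2,\qquad\rE\langle\zeta,\zeta^*\rangle=0,\qquad\rE\|\phi\|^2=2a^2kN\,\rE\|\rho\|^2.
\]
Since $\phi$ is linear in $H^\pm$, only the part $H^-+H^+$ of $G$ contributes to $\rE\langle G^*\rho,\phi\rangle$. The products $(H^\pm)^*\rho^\mp$ are supported away from $\phi$. Therefore
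\begin{equation}\label{gain}
\rE\langle\rho,P^\perp(G\phi)\rangle=\rE\langle\zeta,\phi\rangle=akN\,\rE\|\rho\|^2.
\end{equation}

For the quadratic term we use the following estimate. Let $\Gamma$ be a standard Gaussian $n\times k$ matrix, and let $x$ be an $\mathbb R^k$-valued polynomial of degree $d$ in $\Gamma$. The $i$th entry of $\Gamma x$ is $\partial_i^*x+\mathrm{div}_i\,x$, where both operators act on row $i$ of $\Gamma$. Also $\sum_i(\mathrm{div}_i\,x)^2\le k\|\nabla x\|^2$. By Lemma \ref{gauss} and $k\le n$,
\begin{equation}\label{mult}
\|\Gamma x\|_{L^2}\le2\sqrt{n(d+1)}\,\|x\|_{L^2}.
\end{equation}

Only $\theta\xi$ and the coefficients of depth at most $3N$ contribute to $P^\perp(G\phi)$. For $0\le i\le m$, let $G^{(i)}$ be the part of $\tilde G$ of depth in $(L_i,L_{i+1}]$. It has at most $6N3^{i-m}$ coefficients. By induction, $\phi$ has degree at most $m-i+1$ in these coefficients. Apply (\ref{mult}) conditionally to the real and imaginary parts of $G^{(i)}(z)$ and of the columns of $\phi(z)$, and integrate over the circle. Since $\|\xi\|^2\le N$, we get
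\[
\|P^\perp(G\phi)\|_{L^2}\le\Big(\sqrt N+C\sum_{i\le m}\sqrt{nN3^{i-m}(m-i+2)}\Big)\|\phi\|_{L^2}.
\]
So $\rE\|P^\perp(G\phi)\|^2\le C_1a^2nkN^2\,\rE\|\rho\|^2$, with $C_1$ absolute. Together with (\ref{gain}), this gives
\[
\rE\|\rho_{m+1}\|^2\le\big(1-2c_1k/n+C_1c_1^2k/n\big)\rE\|\rho\|^2.
\]
Any $c_1\le\min(1/2,1/C_1)$ will do.

\subsection{Proof of Lemma \ref{diverg}}
Keep the notation above and put $L=L_m$. In this proof $\rho_{(t)}$ denotes the coefficient of $z^t$ in $\rho$. The total degree of $\rho$ in the Gaussian variables is at most $2m$.

Write $v_m=\theta P(\xi\phi)+v$, where $v=P(\tilde G\phi)$. By Lemma \ref{gauss}, the first field contributes at most
\[
(2m+2)B^2\,\rE\|\phi\|^2\le C_{n,B}(m+1)N^{-1}\rE\|\rho\|^2.
\]
For the second, $\langle\tilde G,\tilde G\phi\rangle=0$ because $\phi^*=-\phi$. So $\partial^*v=-\mathrm{div}\,v$. For each scalar coordinate $y$ of $\tilde G$, let $e_y=\partial_y\tilde G$. As $\phi$ has no constant term, $\langle e_y,e_y\phi\rangle=0$. Thus
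\[
\mathrm{div}\,v=\sum_y\langle e_y,\tilde G\,\partial_y\phi\rangle.
\]
Two kinds of coordinates contribute.

\emph{Coordinates of $H^\pm$.} For a coordinate of $H^-$, we have $\partial_y\phi=a(e_y^*\rho^--(\rho^-)^*e_y)$. The second summand contributes zero, because $\tilde G(\rho^-)^*$ has no constant term. Summing the first summand over $y$ gives
\[
a\sum_{N<j\le2N}\sum_{t=0}^L\langle G_{2j+t},\rho_{(-t)}\rangle.
\]
The matrices $G_{2j+t}$ are independent of $\rho$. By the Cauchy--Schwarz inequality in $t$, the second moment is at most $a^2N(L+1)\rE\|\rho\|^2$. The coordinates of $H^+$ are treated in the same way.

\emph{Coordinates of depth at most $L$.} Let $y$ be an entry of $G_s$ with $1\le s\le L$. Its contribution is the corresponding entry of
\[
a\sum_{N<j\le2N}\sum_{t=0}^LG_{j+s+t}\big(G_j'\,\partial_y\rho_{(-t)}-\partial_y\rho_{(q+2+t)}'\,G_{q+2-j}\big).
\]
The sum over such $y$ is a linear combination of products of two Gaussian entries, of distinct depths $j<j+s+t$. These products are orthonormal and independent of $\rho$. A product determines $j$ and $s+t$. So its coefficient is $a$ times a signed sum of $O_n(L+1)$ partial derivatives of entries of $\rho$. Each partial derivative occurs in $O_n(N)$ products. The second moment is therefore at most
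\[
C_na^2N(L+1)\,\rE\|\nabla\rho\|^2\le2mC_na^2N(L+1)\,\rE\|\rho\|^2.
\]
The right end is symmetric. Since $a^2N\le1/N$, adding these bounds proves the lemma.

\end{document}
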